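# Online Trading of Multiple Inventories with Price Elasticity: Exact Competitive Ratios for Few and for Many Inventories

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider selling $N$ divisible inventories online under a shared per-slot allowance, when base prices vary by a factor of at most $\theta$ and selling more lowers the price. For convex price elasticity, the optimal competitive ratio (CR) was known up to a constant factor, and up to an additive $1/3$ for one inventory. We show that it equals the root $\pi_1$ of $\pi=\ln\theta+\sqrt\pi\arcsin(1/\sqrt\pi)$ whenever $N\le\pi_1$. In particular, $\ln\theta+1$ is never attainable. As $N\to\infty$, the optimal CR converges to the same limit as without elasticity.

We also solve both regimes for price impacts with any exponent $\gamma>0$. The corresponding single-inventory ratio $\pi_1$ remains attainable for $N\le\max\{\pi_1,\pi_1^{1/\gamma}\}$, and for fixed $\gamma$ and large $\theta$ this range is tight within a factor of four. Our algorithms are deterministic, and the lower bounds hold for randomized algorithms.

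## 1 INTRODUCTION

Lin, Mo, Su, and Chen [1] study the following online optimization problem with multiple inventories:

$$
\text{OOIC-M:}\quad \max\sum_{i\in[N]}\sum_{t\in[T]} g_{i,t}(v_{i,t})\quad\text{s.t.}\quad \sum_t v_{i,t}\le C_i,\quad \sum_i v_{i,t}\le A_t,\quad 0\le v_{i,t}\le\delta_{i,t}.
$$

The capacities $C_i$ are known in advance, but the horizon $T$ is not. Slot $t$ reveals the revenue functions, the allowance $A_t\ge0$, and the rate limits $\delta_{i,t}\ge0$. Its allocation must then be fixed.

We focus on *price elasticity*, where $g(v)=(p-f(v))v$. After normalization, the base price $p$ lies in $[1,\theta]$. The function $f$ is convex and nondecreasing, with $f(0)=0$. Marginal revenue can now fall to zero, so guarantees for marginal revenues in $[1,\theta]$ do not apply.

Our results cover a wider family. Fix $\gamma>0$ and put $\kappa=1/\gamma$. Using right derivatives throughout, let $\mathcal G_\gamma$ consist of the functions on $[0,\delta]$ such that

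- $g$ is continuous and concave, with $g(0)=0$ and $g'(0)\in[1,\theta]$;
- $(1-g'(v))/v^\gamma$ is nondecreasing on $(0,\delta)$.

This class contains $(p-q(v^\gamma))v$ for every continuous, convex, nondecreasing $q$ with $q(0)=0$. Indeed, with $y=v^\gamma$, the quotient is $(1-p)/y+q(y)/y+\gamma q'(y)$. Thus $\gamma=1$ covers convex elasticity, and $\gamma=1/2$ covers square-root impact. Every $\mathcal G_\gamma$ also contains the concave revenues with marginals in $[1,\theta]$. Our lower bounds use only functions $pv-cv^{1+\gamma}$, so for $\gamma=1$ they hold within the elasticity model of [1].

An algorithm, which knows $\theta$ and $\gamma$, is $\pi$-competitive if $\mathbb E[ALG]\ge OPT/\pi$ on every input. Let $CR^*(N)$ be the infimum of the ratios attainable for all capacity vectors, with randomization allowed. It is nondecreasing in $N$, since extra inventories can receive zero rate limits.

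**Existing results.** The problem generalizes one-way trading [5]. For marginal revenues in $[1,\theta]$, threshold algorithms are given in [3, 4]. The ratio of Ma and Simchi-Levi [3], which is optimal as $N\to\infty$, is the root $\pi_0$ of

$$\pi=\ln\theta+\pi\ln\frac{\pi}{\pi-1}.$$

The divide-and-conquer algorithm of [1] attains the optimal ratio $\ln\theta+1$ in that setting when $N\le\ln\theta+1$.

With convex elasticity, the single-inventory case is studied in [2, 4]. The best bounds we know are $\ln\theta+1$ from below and, through CR-Pursuit [2], an upper bound within $1/3$ of it. For multiple inventories, [1] comes within a constant factor of the same lower bound. Table 1 compares these results with ours.

| Inventories | Existing results | This paper |
|---|---|---|
| $N=1$ | in $[\ln\theta+1,\ \ln\theta+4/3]$ [2] | exactly $\pi_1$ |
| $N\le\pi_1$ | $\Theta(\ln\theta+1)$ [1] | exactly $\pi_1$ |
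| every $N$ | $\Theta(\ln\theta+1)$ [1] | in $[\pi_1,\pi_0]$ |
| $N\to\infty$ | $\Theta(\ln\theta+1)$ [1], at least $\pi_0$ [3] | exactly $\pi_0$ |

*Table 1: The optimal CR under convex elasticity. Here $\pi_1=\ln\theta+\sqrt{\pi_1}\arcsin(1/\sqrt{\pi_1})$.*

## 2 OUR APPROACH AND RESULTS

We keep the two-step structure of [1], but put a price on the allowance instead of dividing it.

1. **Step-I:** Choose a charge for using the allowance, common to all inventories.
2. **Step-II:** Let each inventory pursue its own offline benchmark, net of that charge.

For few inventories, the charge is additional price elasticity. It leaves the revenue functions in $\mathcal G_\gamma$, so the single-inventory guarantee is unaffected. For arbitrary $N$, the charge is a linear toll, like the per-arrival dual price in primal-dual algorithms [3, 6].

### 2.1 The two ratios

For $\pi>1$, write $F=1/\pi$. For $s\in[0,1]$, define $u=u(s)\in[0,1)$ by

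$$(\kappa+1)u^\kappa-\kappa u^{\kappa+1}=Fs^{\kappa+1}.\tag{1}$$

The left side increases from $0$ to $1$ on $[0,1]$, so $u$ is continuous and increasing in $s$ and $F$. On the hardest single-inventory input, $1-u(s)$ is the online marginal revenue when the offline one is $1-s$. Rearranging and differentiating (1) give, respectively,

$$\Big(\frac{u(s)}s\Big)^\kappa=\frac{Fs}{\kappa+1-\kappa u(s)},\qquad F\int_0^b\frac{s^\kappa\,ds}{1-u(s)}=u(b)^\kappa.\tag{2}$$

In particular, $u(s)/s$ increases strictly from $0$. Set

$$\Gamma(b)=\int_0^b s^\kappa\Big(\frac1{1-u(s)}-\frac1{1-Fs}\Big)ds,\qquad b^*=\max\{b\in(0,1]:\Gamma(b)\le0\}.$$

The integrand is negative near zero and changes sign at most once. Hence $\Gamma\le0$ on $[0,b^*]$. If $b^*<1$, then $\Gamma(b^*)=0$ and $u(s)>Fs$ on $[b^*,1]$.

We define two profiles on $(-\infty,1]$. Both equal $s$ for $s\le0$. For $s>0$, let

$$U_1(s)=u(s),\qquad U_\infty(s)=\begin{cases}Fs,&s\le b^*,\\ u(s),&s>b^*.\end{cases}$$

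The associated capacity requirements are

$$\Phi_j(\pi)=F\int_{1-\theta}^1\frac{ds}{1-U_j(s)}=F\ln\theta+F\int_0^1\frac{ds}{1-U_j(s)},\qquad j\in\{1,\infty\}.$$

To compare them, let $m_d(s)=\min\{1,d\,s^\kappa\}$ and $S(d)=\min\{1,d^{-\gamma}\}$ for $d\ge0$, with $S(0)=1$, and put

$$\Psi(d)=F\ln\theta+F\int_0^1\Big(\frac{m_d(s)}{1-u(s)}+\frac{1-m_d(s)}{1-Fs}\Big)ds.$$

Let $d^*=(b^*)^{-\kappa}$ if $b^*<1$, and $d^*=0$ otherwise.

**Lemma 1.**

(a) *Each $U\in\{U_1,U_\infty\}$ is nondecreasing, left-continuous, and continuous at $0$. It satisfies*

$$F\int_0^b\frac{s^\kappa\,ds}{1-U(s)}\ge u(b)^\kappa\qquad(0\le b\le1).\tag{3}$$

*Moreover, $U_\infty(s)\ge Fs$ on $[0,1]$.*

(b) *$\Phi_\infty=\Psi(d^*)=\max_d\Psi(d)>\Phi_1$.*

(c) *Each $\Phi_j$ is continuous and strictly decreasing in $\pi$. The equation $\Phi_j(\pi)=1$ has a unique root $\pi_j$, and $1<\pi_1<\pi_\infty$.*

*Proof.* (a) For $U_1$, (3) follows from (2). For $U_\infty$, its left side is $u(b)^\kappa-F\,\Gamma(\min\{b,b^*\})$. The other claims follow from the properties of $b^*$.

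(b) We have $\Psi'(d)=F\,\Gamma(S(d))$. Thus $\Psi$ is maximized at $d^*$, where substitution gives $\Phi_\infty$. For large $d$, it decreases strictly to $\Phi_1$.

(c) The functions $\Phi_1$ and $\Psi(d)$ increase strictly with $F$, and they are equicontinuous on compact subintervals of $(0,1)$. By (b), $\Phi_\infty$ is also continuous and strictly increasing in $F$. Both $\Phi_j$ vanish as $F\to0$. Finally, $\Phi_1/F$ exceeds $1$ and increases with $F$, so $\Phi_1>1$ for $F$ near $1$. ∎

### 2.2 Main results

**Theorem 1.** *For all $\theta\ge1$, $\gamma>0$, and $N\ge1$, we have $CR^*(N)\ge\pi_1$. A deterministic algorithm attains $\pi_1$ whenever $N\le\max\{\pi_1,\pi_1^{1/\gamma}\}$.*

**Theorem 2.** *For all $\theta\ge1$ and $\gamma>0$, a deterministic algorithm is $\pi_\infty$-competitive for every $N$, and $\lim_{N\to\infty}CR^*(N)=\pi_\infty$.*

**Theorem 3.** *Fix $\gamma>0$. For all sufficiently large $\theta$, we have $CR^*(N)>\pi_1$ whenever $N\ge4\max\{\pi_1,\pi_1^{1/\gamma}\}$.*

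Under square-root impact and for large $\theta$, the number of inventories that can share the allowance with no loss in CR is therefore $\Theta(\ln^2\theta)$. The next statement shows that $\gamma=1$ is the smallest exponent for which elasticity leaves the large-$N$ ratio unchanged at every $\theta$.

**Corollary 1.**

(a) *If $\gamma=1$, then $\pi_1=\ln\theta+\sqrt{\pi_1}\arcsin(1/\sqrt{\pi_1})$.*

(b) *If $\gamma\ge1$, then $\pi_\infty=\pi_0$ for every $\theta$.*

(c) *For fixed $\gamma$ and $\theta\to\infty$,*

$$\pi_1=\ln\theta+1+\frac{1+o(1)}{(2+\gamma)\big((\kappa+1)\ln\theta\big)^\gamma},\qquad \pi_0=\ln\theta+1+\frac{1+o(1)}{2\ln\theta}.$$

*Consequently, if $\gamma<1$, then $\pi_\infty>\pi_1>\pi_0$ for large $\theta$.*

*Proof.* (a) Here $1-u(s)=\sqrt{1-Fs^2}$, so $\Phi_1=F\ln\theta+\sqrt F\arcsin\sqrt F$.

(b) For $\kappa\le1$, (1) gives $u\le u^\kappa\le Fs^{\kappa+1}\le Fs$. Hence $b^*=1$ and $\Phi_\infty=F\ln\theta-\ln(1-F)$.

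(c) Both roots exceed $\ln\theta$, so $F\to0$. By (2), $u(s)=(1+o(1))(F/(\kappa+1))^\gamma s^{1+\gamma}$ uniformly in $s$. Substitute this into $\pi_1=\ln\theta+\int_0^1ds/(1-u(s))$. For $\pi_0$, expand the logarithm. ∎

For example, with convex elasticity and $\theta=1$, the optimal CR is about $1.2413$ for one inventory and tends to $e/(e-1)$ as $N\to\infty$.

## 3 PURSUIT FOR A SINGLE INVENTORY

This section analyzes Step-II. Consider an inventory with capacity $C$, revenues $g_t\in\mathcal G_\gamma$, and tolls $\beta_t\ge0$. Let $W_0=0$ and

$$W_t=\max\Big\{\sum_{\tau\le t}\big(Fg_\tau(z_\tau)-\beta_\tau z_\tau\big):\ \sum_{\tau\le t}z_\tau\le C,\ 0\le z_\tau\le\delta_\tau\Big\}.\tag{4}$$

At slot $t$, we allocate the least $v_t\ge0$ satisfying

$$g_t(v_t)-\beta_tv_t=W_t-W_{t-1}.\tag{5}$$

With zero tolls, this is CR-Pursuit [2]. The first claim below extends Lemma 2 of [1].

**Lemma 2.** *The allocation $v_t$ exists, and $v_t\le Fz\le F\delta_t$ for every maximizer $z$ of $G(v)=g_t(v)-\beta_tv$. If the past is fixed and $g_t$ is replaced by $g_t-cv^{1+\gamma}$, then $v_t$ is continuous in $(c,\beta_t)\in[0,\infty)^2$. It tends to zero as either parameter tends to infinity.*

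*Proof.* By concavity,

$$0\le W_t-W_{t-1}\le\max_v\big(Fg_t(v)-\beta_tv\big)\le FG(z)\le G(Fz).$$

This proves the first claim.

For continuity, assume $\delta_t>0$. The target $W_t-W_{t-1}$ is continuous in both parameters. If $\beta_t>Fg_t'(0)$, the target and $v_t$ are zero. If $\beta_t<g_t'(0)$, the target is strictly below $\max G>0$. Since $G$ increases strictly up to its first maximizer, the least root then moves continuously. These two open conditions cover all cases because $F<1$. Finally, the maximizers of $G$ tend to zero as either parameter grows. ∎

To bound the total allocation, we account for each marginal revenue level separately, as in analyses of allocation with free disposal [7]. Define the demand curve

$$D(s)=\big|\{v\in[0,\delta):g'(v)>1-s\}\big|,\qquad s\in\mathbb R.$$

It vanishes for $s\le1-\theta$, and

$$h(x):=\max_{0\le v\le\delta}\big(g(v)-xv\big)=\int_{-\infty}^{1-x}D(s)\,ds.\tag{6}$$

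Moreover,

$$D(s)/s^\kappa\ \text{ is nonincreasing on }(0,\infty).\tag{7}$$

To see this, take $0<s<s'$ and $c=(s/s')^\kappa$. If $1-g'(v)<s'$, then $1-g'(cv)\le c^\gamma(1-g'(v))<s$. Hence $D(s)\ge cD(s')$.

The next inequality is the main step. Property (7) reduces it to pure power-law demand.

**Lemma 3.** *Suppose either $U=U_1$ and $\beta=0$, or $U=U_\infty$ and $\beta\ge0$. For $\lambda>0$, let $\varphi(s)=\big(1-\lambda/(1-U(s))\big)^+$ for $s\le1$, and $\varphi(s)=0$ for $s>1$. Every $g\in\mathcal G_\gamma$ satisfies*

$$F\int_{\mathbb R}D(s)\,\varphi(s+\pi\beta)\,ds\le h(\lambda+\beta).\tag{8}$$

*Proof.* Put

$$R=1-\lambda,\qquad r=R-\beta,\qquad a=\pi\beta,\qquad b=\sup\{s\le1:U(s)<R\}.$$

The function $\varphi$ is nonincreasing, lies in $[0,1]$, and vanishes beyond $b$. If $R\le0$, then $b=R$. If $R>0$, Lemma 1(a) gives $b>0$ and $U(b)\le R$. It also gives

$$Fb\le R\qquad\text{whenever }R>0\text{ and }\beta>0.\tag{9}$$

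By (6), the right side of (8) is $\int_{-\infty}^rD$.

*Case 1: $r\le0$.* If $R\le0$, then $r+a\ge R=b$. Otherwise $\beta\ge R>0$, and (9) gives $r+a=R+(\pi-1)\beta\ge\pi R\ge b$. In both cases $\varphi(s+a)=0$ for $s>r$, and (8) follows from $F\varphi\le1$.

*Case 2: $r>0$.* The kernel $F\varphi(s+a)-\mathbf 1\{s\le r\}$ is nonpositive for $s\le r$ and nonnegative for $s>r$. Let $c=D(r)/r^\kappa$. By (7), $D(s)\ge c(s^+)^\kappa$ for $s\le r$, and $D(s)\le cs^\kappa$ for $s>r$. It therefore suffices to prove

$$F\int_0^\infty s^\kappa\varphi(s+a)\,ds\le\frac{r^{\kappa+1}}{\kappa+1}.\tag{10}$$

The left side is zero if $a\ge b$. Otherwise let $\rho=1-a/b$. For $0\le s\le b-a$, we have $s/\rho\le s+a$. By monotonicity of $\varphi$, the left side of (10) is at most $\rho^{\kappa+1}F\int_0^bs^\kappa\varphi(s)\,ds$. Applying (3), then (1), then Young's inequality,

$$F\int_0^bs^\kappa\varphi(s)\,ds\le\frac{Fb^{\kappa+1}}{\kappa+1}-\lambda u(b)^\kappa=Ru(b)^\kappa-\frac{\kappa\,u(b)^{\kappa+1}}{\kappa+1}\le\frac{R^{\kappa+1}}{\kappa+1}.$$

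Finally, $\rho R=R-aR/b\le R-\beta=r$. This is immediate when $\beta=0$ and follows from (9) otherwise. Hence (10) holds. ∎

**Lemma 4.** *Rule (5) satisfies $\sum_tv_t\le\Phi_1(\pi)C$ if all tolls are zero. It satisfies $\sum_tv_t\le\Phi_\infty(\pi)C$ for arbitrary nonnegative tolls.*

*Proof.* Let $U$ be the corresponding profile. Problem (4) is solved by taking units in decreasing order of positive net marginal value. Slot $\tau$ offers $D_\tau(s-\pi\beta_\tau)$ units with net marginal value above $F(1-s)$. Therefore

$$W_t=F\int_{1-\theta}^1n_t(s)\,ds,\qquad n_t(s)=\min\Big\{C,\ \sum_{\tau\le t}D_\tau(s-\pi\beta_\tau)\Big\}.\tag{11}$$

Write $\Delta n=n_t-n_{t-1}$, so that $0\le\Delta n(s)\le D_t(s-\pi\beta_t)$.

If $v_t>0$, Lemma 2 places it before the first maximizer of $G$. Thus $\lambda=g_t'(v_t)-\beta_t$ is positive. By (5) and Lemma 3,

$$W_t-W_{t-1}-\lambda v_t=h_t(\lambda+\beta_t)\ge F\int_{1-\theta}^1\Delta n(s)\Big(1-\frac{\lambda}{1-U(s)}\Big)ds.$$

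Using (11) and dividing by $\lambda$, we obtain

$$v_t\le F\int_{1-\theta}^1\frac{\Delta n(s)}{1-U(s)}\,ds.$$

This also holds when $v_t=0$. Summing over $t$ and using $n_T\le C$ completes the proof. ∎

## 4 ONLINE ALGORITHMS FOR MULTIPLE INVENTORIES

We now specify Step-I and prove the upper bounds in Theorems 1 and 2. We may assume $A_t>0$ and $\delta_{i,t}\le A_t$. Let $\{o_{i,t}\}$ be an offline optimal solution, and let $W_{i,t}$ be the benchmark (4) of inventory $i$.

### 4.1 Added elasticity for small $N$

Set $\pi=\pi_1$ and use zero tolls. Each inventory runs (5) on

$$\hat g_{i,t}(v)=g_{i,t}(v)-w_t\,(v/A_t)^{1+\gamma}.$$

This function belongs to $\mathcal G_\gamma$, since the new term adds a constant to $(1-g'(v))/v^\gamma$. Choose $w_t=0$ if the resulting allocations fit the allowance. Otherwise choose $w_t>0$ so that they sum to $A_t$, which is possible by Lemma 2. Lemmas 2 and 4 give the rate and capacity constraints.

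If $N\le\pi$, then $\sum_iF\delta_{i,t}\le A_t$, so every $w_t$ is zero and $ALG=\sum_iW_{i,T}\ge F\cdot OPT$. This is the small-$N$ argument of [1].

Now suppose $N\le\pi^{1/\gamma}$. Whenever $w_t>0$, Jensen's inequality gives

$$\sum_i(v_{i,t}/A_t)^{1+\gamma}\ge N^{-\gamma}\ge F.$$

Summing (5) therefore yields $ALG\ge\sum_iW_{i,T}+F\sum_tw_t$. The offline solution satisfies $\sum_i(o_{i,t}/A_t)^{1+\gamma}\le1$, so

$$\sum_iW_{i,T}\ge F\sum_{i,t}\hat g_{i,t}(o_{i,t})\ge F\cdot OPT-F\sum_tw_t.$$

Together these inequalities give $ALG\ge OPT/\pi_1$. ∎

### 4.2 Linear tolls for general $N$

Set $\pi=\pi_\infty$. Each inventory runs (5) on its original revenue function with a common toll $\beta_t$. Choose $\beta_t=0$ if the allocations fit the allowance. Otherwise choose $\beta_t>0$ so that they sum to $A_t$. Existence and feasibility again follow from Lemmas 2 and 4. Finally,

$$ALG=\sum_iW_{i,T}+\sum_t\beta_tA_t\ge F\cdot OPT+\sum_t\beta_t\Big(A_t-\sum_io_{i,t}\Big)\ge\frac{OPT}{\pi_\infty}.\qquad∎$$

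## 5 LOWER BOUNDS

One family of random inputs gives all three lower bounds. It starts with elastic demand, continues with the triangular instance of online matching [8], and ends with the rising prices of one-way trading [5].

### 5.1 The hard input

Fix an integer $0\le K<N$ and put $\ell_j=(N-K)/(N-j)$ for $0\le j\le K$. For $s\in(0,1]$, let $\ell(s)$ be the smallest $\ell_j$ exceeding $1-Fs$. It exists because $\ell_K=1$.

**Lemma 5.** *Let $d\ge0$, and suppose that $d=0$ or $u(S(d))\ge K/N$. If a randomized algorithm is $\pi$-competitive for $N$ unit-capacity inventories, then*

$$Q:=F\ln\theta+F\int_0^1\Big(\frac{m_d(s)}{1-u(s)}+\frac{1-m_d(s)}{\ell(s)}\Big)ds\le1.\tag{12}$$

*Proof.* Fix a large integer $M$. We list the slots in order, attaching to each a level $\lambda_t$ and a toll $\beta_t$ for use in the analysis.

- **Phase 1**, omitted if $d=0$. Let $\epsilon=d/M$. For $j=1,\dots,M$, offer $g(v)=v-v^{1+\gamma}/((1+\gamma)\epsilon^\gamma)$ with rate limit $\epsilon$. The level is $1-u(S(j\epsilon))$ and the toll is zero.
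- **Phase 2.** For $j=0,\dots,K-1$, offer $g(v)=v$ with rate limit $1$. The level is $\ell_j$ and the toll is $1-\ell_j$.
- **Phase 3.** For $j=0,\dots,M$, offer $g(v)=\theta^{j/M}v$ with rate limit $1$. The level is $\theta^{j/M}$ and the toll is zero.

Let $\bar T$ be the length of this list. The hypothesis on $d$ makes the levels nondecreasing.

Define $W_t$ by (4) for this list, with $C=1$. For each $t$, fix an optimal solution $z^t$ that uses no Phase 2 slot before $t$. Such a solution exists: any slot after a Phase 2 slot is linear, has rate limit $1$, and has a larger net slope. In Phase 2, set the allowance to $A_t=z^t_t$. In the other phases, make it nonbinding.

*The random input.* All inventories start active. Each slot is offered to the active inventories, while the others get rate limit zero. After a Phase 2 slot, a uniformly random active inventory becomes inactive. After any other slot $t<\bar T$, the input continues with probability $\lambda_t/\lambda_{t+1}$ and otherwise ends.

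Since $\ell_j/\ell_{j+1}=1-1/(N-j)$, an active inventory always survives slot $t$ with probability $\lambda_t/\lambda_{t+1}$. Hence its last active slot $L_i$ satisfies $\Pr[L_i\ge t]=\lambda_1/\lambda_t$.

*Offline revenue.* Let $Z=\sum_t\beta_tA_t$, summed over the slots that occur. Give inventory $i$ the solution $z^{L_i}$. Exactly one inventory ends at each Phase 2 slot that occurs. The allocation is therefore feasible and exhausts those allowances, which gives

$$F\cdot OPT\ge\sum_iW_{L_i}+Z.$$

*Online revenue.* By the definition of $h_t$ and the allowance constraints,

$$ALG\le\sum_i\sum_{t\le L_i}\big(h_t(\lambda_t+\beta_t)+\lambda_tv_{i,t}\big)+Z.$$

Condition on the algorithm's random choices and on any history in which $i$ is active at slot $t$. Then $L_i=\bar T$ with probability $\lambda_t/\lambda_{\bar T}$. Setting $v_{i,t}=0$ for $t>L_i$, the capacity constraint gives

$$\sum_t\lambda_t\,\mathbb E[v_{i,t}]=\lambda_{\bar T}\,\mathbb E\Big[\mathbf 1\{L_i=\bar T\}\sum_tv_{i,t}\Big]\le\lambda_1.$$

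Insert these bounds into $\mathbb E[ALG]\ge F\,\mathbb E[OPT]$. Cancelling $\mathbb E[Z]$ and dividing by $N\lambda_1$ yields

$$\sum_t\frac{W_t-W_{t-1}-h_t(\lambda_t+\beta_t)}{\lambda_t}\le1.\tag{13}$$

*Evaluating the sum.* In Phase 1, $D(s)=\epsilon s^\kappa$ on $[0,1]$. Consider its $j$th slot, and write $S=S(j\epsilon)$ and $u=u(S)$. By (11) and (6),

$$W_t-W_{t-1}\ge\frac{\epsilon FS^{\kappa+1}}{\kappa+1},\qquad h_t(\lambda_t)=\frac{\epsilon u^{\kappa+1}}{\kappa+1}.$$

By (1), this slot contributes at least $\epsilon u^\kappa$ to (13). As $M\to\infty$, these lower bounds sum to

$$\int_0^du(S(x))^\kappa\,dx=F\int_0^1\frac{m_d(s)}{1-u(s)}\,ds,$$

where we used (2) and exchanged the order of integration.

In Phases 2 and 3, $h_t(\lambda_t+\beta_t)=0$. Regard the first slot of Phase 3 as the slot with level $\ell_K$. For $s\in(0,1]$, the quantity $n_t(s)$ rises from $m_d(s)$ to $1$ at the first of these slots with $\pi\beta_t<s$. That slot has level $\ell(s)$. These increments contribute $F\int_0^1(1-m_d(s))/\ell(s)\,ds$.

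The remaining slots contribute $FM(1-\theta^{-1/M})$, which tends to $F\ln\theta$. This proves (12). ∎

### 5.2 Completing the proofs

We need one rounding estimate. If $b\in(0,1]$ and $K=\lfloor NFb\rfloor$, then

$$\frac1{\ell(s)}\ge\frac1{1-Fs}-\frac1{N(1-Fb)^2}\qquad(0<s\le b).\tag{14}$$

For $Fs\le K/N$, this holds because the values $1/\ell_j$ are spaced $1/(N-K)$ apart. For $Fs>K/N$, it holds because $\ell(s)=1-K/N$ and $Fs-K/N\le1/N$.

*Proof of Theorem 1.* Take $K=0$ and let $d\to\infty$ in Lemma 5. This gives $\Phi_1(\pi)\le1$, so $\pi\ge\pi_1$. Section 4.1 provides the matching algorithm. ∎

*Proof of Theorem 2.* Fix $1<\pi<\pi_\infty$, and take $d=d^*$ and $K=\lfloor NFb^*\rfloor$. Lemma 5 applies, since either $d^*=0$ or $u(S(d^*))=u(b^*)>Fb^*\ge K/N$. Also, $m_d=1$ on $(b^*,1]$. By (14) and Lemma 1(b),

$$Q\ge\Phi_\infty(\pi)-\frac{F}{N(1-F)^2}.$$

This exceeds $1$ for large $N$, so no algorithm is then $\pi$-competitive. Section 4.2 provides the matching algorithm. ∎

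*Proof of Theorem 3.* Put $\pi=\pi_1$, so that $\Phi_1=1$ and $F\to0$ as $\theta\to\infty$.

*Case 1: $\gamma\ge1$.* By monotonicity, it suffices to consider $N=\lceil2\pi\rceil$. Taking $d=0$ and $K=1$ gives

$$Q=F\ln\theta+F+\frac{F(1-\pi/N)}{N-1}\ge F\ln\theta+F+\frac{F^2}4.$$

Corollary 1(c) gives $1\le F\ln\theta+F+(1/6+o(1))F^2$. Hence $Q>1$ for large $\theta$.

*Case 2: $\gamma<1$.* For small $F$, (2) gives $u(1)>F$, so there is a unique $b\in(0,1)$ with $u(b)=Fb$. Again by (2),

$$Fb=\frac{(\kappa+1)F^\kappa}{1+\kappa F^\kappa},\qquad u(s)\le Fs\,(s/b)^\gamma\quad(s\le b).$$

Take $d=b^{-\kappa}$ and $K=\lfloor NFb\rfloor$, which satisfy the hypothesis of Lemma 5. On $[0,b]$, we have $\frac1{1-Fs}-\frac1{1-u(s)}\ge Fs-u(s)$. Using (14) and substituting $s=bx$,

$$Q-\Phi_1\ge Fb\left[Fb\,I-\frac{\kappa}{(\kappa+1)N(1-Fb)^2}\right],\qquad I=\int_0^1x(1-x^\kappa)(1-x^\gamma)\,dx.$$

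For all $N\ge4\pi^\kappa$, the bracket is at least

$$\frac{\kappa F^\kappa}{\kappa+1}\left[\frac{(\kappa+1)^2}{\kappa}I-\frac14-o(1)\right].$$

This is positive for large $\theta$, because

$$\frac{(\kappa+1)^2}{\kappa}I=\frac{(1+\gamma)^2}{2(2+\gamma)}-\frac{\gamma^2}{1+2\gamma}\ge\frac14+\frac{3\gamma}8-\frac\gamma3>\frac14.$$

In both cases, our lower bound on $Q$ is continuous in $\pi$ for fixed $N$ and $\theta$. Thus $Q>1$ also for some $\pi>\pi_1$, and Lemma 5 gives $CR^*(N)>\pi_1$. ∎

## 6 CONCLUDING REMARKS

We have determined the optimal CR under price elasticity for few inventories and in the limit of many. Convex elasticity strictly raises the first ratio and leaves the second unchanged. For $\gamma<1$, adding elasticity extends the divide-and-conquer condition of [1] from $N\le\pi_1$ to $N\le\pi_1^{1/\gamma}$.

We have not determined the exact ratio for intermediate $N$. For convex elasticity, our bounds confine it to $[\pi_1,\pi_0]$, an interval of length $(1+o(1))/(3\ln\theta)$ as $\theta\to\infty$. The exact number of inventories at which the ratio first exceeds $\pi_1$ also remains open.
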